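\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{leftmargin=*}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\Up}{U_{\mathrm{perf}}}
\newcommand{\tstab}{\theta_{\mathrm{stab}}}
\newcommand{\topt}{\theta_{\mathrm{opt}}}

\title{A short proof of the welfare theorem for reverse causal strategic hiring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Somerstep, Sun and Ritov proved that, in a high-wage Coate-Loury labor market, an employer who anticipates the workers' response obtains a more skilled labor force than a reactive employer, and earns more by an explicit factor. We prove their theorem, with the same hypotheses and the same factor, from one sign check and one chain of inequalities. The proof takes no derivatives and needs neither a monotone likelihood ratio nor threshold policies. Separately, we show that the factor is best possible, and that the low-wage companion theorem needs a correction, which we supply.
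\end{abstract}

\section{Introduction}

A hiring rule changes the population it is applied to, because workers decide whether to acquire skills by asking whether the rule will reward them. An employer may plan for this effect, or may simply keep fitting the rule to the current applicants. In the language of performative prediction \citep{perdomo2020}, the first employer uses an \emph{optimal} policy, while the second can come to rest only at a \emph{stable} one.

\citet{somerstep2024a} compare the two employers in the labor market of \citet{coate1993}. Their main theorem (Theorem 3.1 there) concerns markets in which wages are high and skilled hires are valuable. It says that every optimal policy produces more skilled workers than every stable policy, and at least $1+\delta_1$ times the employer utility, where $\delta_1$ measures how well the employer's test separates the two kinds of worker. The only proof we know is the original one, which locates stable policies through a first order condition and then derives the two conclusions in turn.

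In this paper we observe that stable policies need not be located at all. If too many workers were skilled, a reactive employer would hire everyone, and then nobody would become skilled.
\begin{enumerate}
\item We turn this observation into a two-paragraph proof of the full theorem (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}). The proof uses only the definitions, and it applies unchanged to arbitrary features and randomized policies.
\item We add two complements, on which that proof does not depend. The factor $1+\delta_1$ cannot be increased (Proposition~\ref{prop:sharp}). The low-wage Theorem 3.2 of \citet{somerstep2024a} fails as printed (Example~\ref{ex:low}), but holds under amended hypotheses (Proposition~\ref{prop:low}).
\end{enumerate}

\noindent\textbf{Related Work}

\textit{Performative Prediction:} Stable and optimal points were defined by \citet{perdomo2020}, who bound the distance between them under convexity and Lipschitz conditions. We use their device of writing utility as a function of two separate arguments, the policy and the population. For a recent survey, see \citet{kehrenberg2026}.

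\textit{Strategic Classification:} In \citet{hardt2016} agents alter their features and keep their labels. The closest work to ours is \citet{somerstep2024a}, in which agents choose their labels and the features follow. The theorem we prove is theirs. So is the plan of capping the stable skill level and testing optimal policies against a policy under which everyone invests. The follow-up works \citet{somerstep2024b} and \citet{bracale2024} study fairness and the estimation of the agents' response. \citet{penn2026} describe the shape of optimal rules when agents choose their behavior.

\textit{Economic models of labor markets:} The theory of statistical discrimination goes back to \citet{phelps1972} and \citet{arrow1973}, and is surveyed in \citet{fang2011}. The fact that a standard which everyone passes gives no reason to invest is already part of the analysis of \citet{coate1993}. \citet{liu2020} extend that model to general features and assessment rules. In a related model of project review, \citet{taylor2011} compare equilibrium acceptance standards with those an evaluator would like to commit to.

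\medskip
\noindent\textbf{Preliminaries}

Suppose that a policy $\theta$ earns utility $U(\theta,q)$ on a population in state $q$, and that deploying $\theta$ moves the population to state $\pi(\theta)$. The performative utility is $\Up(\theta)\triangleq U(\theta,\pi(\theta))$. Optimal and stable policies are defined by
\[
\topt\in\operatorname*{argmax}_{\theta}\ \Up(\theta),
\qquad
\tstab\in\operatorname*{argmax}_{\theta}\ U(\theta,\pi(\tstab)).
\]

\section{Reverse causal strategic hiring}

We now specify $U$ and $\pi$. The model is reverse causal in the sense that a worker can influence her score only through her skill.

\begin{example}[\citealp{coate1993}]
\label{ex:cl}
A worker is skilled ($Y=1$) or unskilled ($Y=0$). The employer sees a score $X\in[0,1]$ with density $\phi(x\mid Y)$ and hires when $X>\theta$, where $\theta\in[0,1]$. Write
\[
\TPR(\theta)=\mathbb{P}(X>\theta\mid Y=1),\quad
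\FPR(\theta)=\mathbb{P}(X>\theta\mid Y=0),\quad
\Delta=\TPR-\FPR.
\]
A skilled hire earns the employer $p_+>0$, and an unskilled hire costs $p_-\ge0$. When a fraction $q$ of the workers is skilled, the employer's utility is
\begin{equation}
\label{eq:U}
\begin{aligned}
U(\theta,q)&=p_+q\,\TPR(\theta)-p_-(1-q)\,\FPR(\theta)\\
&=\int_\theta^1\big[p_+q\,\phi(x\mid1)-p_-(1-q)\,\phi(x\mid0)\big]\,dx.
\end{aligned}
\end{equation}
A hired worker is paid $w>0$. The cost of becoming skilled has CDF $G$, with $G(0)=0$ and $G(M_G)=1$. Workers invest when the expected gain in wages exceeds their cost, so the skilled fraction is
\[
\pi(\theta)=G(w\Delta(\theta)).
\]
\end{example}

We call a market \emph{regular} if $\phi(x\mid1)/\phi(x\mid0)$ is increasing in $x$ and the functions $\phi(\cdot\mid0)$, $\phi(\cdot\mid1)$ and $G$ are continuously differentiable. \citet{somerstep2024a} assume regularity throughout. We assume it only where we say so.

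\section{Optimal and stable hiring in the Coate-Loury model}

We keep the two conditions on the test under which the original theorem is stated.
\begin{enumerate}[label=(A\arabic*)]
\item Some $\tilde\theta\in[0,1]$ has $\Delta(\tilde\theta)>\delta_1>0$.
\item The likelihood ratio exceeds $\delta_2>0$ everywhere: $\phi(x\mid1)>\delta_2\,\phi(x\mid0)$ for all $x$.
\end{enumerate}
The first says that the test is informative, and the second that no score rules out skill. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Effects on employer and labor force welfare at high wages}

\begin{theorem}[{\citealp[Theorem 3.1]{somerstep2024a}}]
\label{thm:main}
Assume \textup{(A1)}, \textup{(A2)}, $w>M_G/\delta_1$ and $p_+>p_-/(\delta_1\delta_2)$. Then every stable policy $\tstab$ and every optimal policy $\topt$ satisfy
\begin{enumerate}
\item $\pi(\topt)>\pi(\tstab)$;
\item $\Up(\tstab)\le \Up(\topt)/(1+\delta_1)$.
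\end{enumerate}
\end{theorem}

The reason is as follows. Once the odds that a worker is skilled reach $\delta_1$, every score is worth hiring, and hiring everyone removes the incentive to invest. So the stable skill level is below $\delta_1/(1+\delta_1)$. Under $\tilde\theta$, on the other hand, everyone invests and the employer earns more than $p_+\delta_1$. No policy earns more than $p_+$ times the skill level it induces, and both conclusions follow.

\citet{somerstep2024a} use the idea of hiring everyone to explain the special case $p_-=0$. For the theorem itself (their Appendix C.1), they differentiate the utility, set aside the endpoints, and solve the first order condition to bound the stable skill level by $p_-/(p_+\delta_2+p_-)$. They convert this into a utility bound $p_-/\delta_2$, exclude optimal policies from the low-skill region to get part 1, and obtain part 2 by a further calculation. Our point is that the explanation for $p_-=0$ already works in general, provided it is applied at the level $\delta_1/(1+\delta_1)$. This has three benefits.
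\begin{enumerate}
\item There is no first order condition, and regularity is never used. The argument therefore covers general features and policies (Remark~\ref{rem:general}).
\item Endpoints need no separate treatment. A first order argument does need one, since $\theta=1$ is always stable and violates the first order condition whenever $p_-\phi(1\mid0)>0$.
\item The two intermediate bounds and the exclusion argument disappear. Both parts are read from the single chain \eqref{eq:chain}.
\end{enumerate}

The short argument loses nothing in its dependence on $\delta_1$.

\begin{proposition}
\label{prop:sharp}
For every $\delta_1\in(0,1)$ and $r<1/(1+\delta_1)$, some regular market satisfies the hypotheses of Theorem~\ref{thm:main} (for a suitable $\delta_2$) and has a stable policy with $\Up(\tstab)>r\,\Up(\topt)$.
\end{proposition}

\subsection{Effects on employer and labor force welfare at low wages}

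Theorem 3.2 of \citet{somerstep2024a} allows any $w>0$. It assumes regularity, (A1), (A2), and
\begin{equation}
\label{eq:printed}
p_+>\max\Big(1,\ \frac{\pi(\tilde\theta)}{1-\pi(\tilde\theta)}\,p_-\Big),\qquad \delta_1\delta_2>p_-.
\end{equation}
Its conclusions are $\Up(\tstab)\le\Up(\topt)$, which holds by definition, and $\pi(\topt)>\pi(\tstab)$, which can fail.

\begin{example}
\label{ex:low}
Let $\phi(x\mid0)=1$, $\phi(x\mid1)=x+\frac12$, and $G(c)=3c^2-2c^3$ on $[0,1]$. Take $w=\frac1{10}$, $p_+=2$ and $p_-=\frac1{30}$. Then $\TPR(\theta)=(1-\theta)(1+\theta/2)$ and $\Delta(\theta)=\theta(1-\theta)/2\le\frac18$, so $\pi(\theta)\le 3/80^2<10^{-3}$ for all $\theta$. The market is regular, and (A1), (A2) and \eqref{eq:printed} hold with $\tilde\theta=\frac12$, $\delta_1=\frac1{10}$ and $\delta_2=\frac25$. For $\theta<1$,
\[
\Up(\theta)\le(1-\theta)\Big(3\pi(\theta)-\frac{1-\pi(\theta)}{30}\Big)<0=\Up(1).
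\]
Thus $\theta=1$ is the only optimal policy. It is also stable, because $\pi(1)=0$ and $U(\theta,0)=-p_-(1-\theta)$. So $\pi(\topt)=\pi(\tstab)$ for this stable policy.
\end{example}

The published proof invokes $p_+\pi(\tilde\theta)>p_-(1-\pi(\tilde\theta))$, which suggests that the ratio in \eqref{eq:printed} was meant to be inverted. The next result says exactly when the skill comparison holds, and shows that this inequality suffices when the cost density is positive.

\begin{proposition}
\label{prop:low}
Let the wage $w>0$ be arbitrary.
\begin{enumerate}
\item The inequality $\pi(\topt)>\pi(\tstab)$ holds for all optimal and all stable policies if and only if no policy is both optimal and stable.
\item Suppose that the market is regular, \textup{(A1)} and \textup{(A2)} hold, $G'(c)>0$ whenever $0<G(c)<1$, and $p_+\pi(\tilde\theta)>p_-(1-\pi(\tilde\theta))$. Then no policy is both optimal and stable.
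\end{enumerate}
\end{proposition}

The intuition for part 1 is that a stable policy already makes the best use of its own labor force. The only way to earn more is to have a better labor force.

\section{Conclusion}

We have proved the high-wage welfare theorem of \citet{somerstep2024a} by looking at the workers' response to just two policies: hiring everyone, under which nobody invests, and the separating policy, under which everybody does. The proof needs no regularity and gives the best possible factor in terms of $\delta_1$. At low wages, the skill comparison survives exactly when no stable policy is optimal. We have not revisited the two-group equity theorems of that paper.

\appendix
\section{Section 3 Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Let $q=\pi(\tstab)$. We claim that $(1+\delta_1)q<\delta_1$. If not, then $q>0$ and $q\ge\delta_1(1-q)$. By (A2) and $p_+\delta_1\delta_2>p_-$, every $x$ then satisfies
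\[
p_+q\,\phi(x\mid1)\;>\;p_+\delta_1\delta_2(1-q)\,\phi(x\mid0)\;\ge\;p_-(1-q)\,\phi(x\mid0).
\]
So the integrand in \eqref{eq:U} is positive, and stability forces $\tstab=0$. But then $q=G(0)=0$, a contradiction.

Since $w\Delta(\tilde\theta)>w\delta_1>M_G$, we have $\pi(\tilde\theta)=1$, and so $\Up(\topt)\ge\Up(\tilde\theta)=p_+\TPR(\tilde\theta)>p_+\delta_1$. Also $\Up(\theta)\le p_+\pi(\theta)$ for every $\theta$, by \eqref{eq:U}. Therefore
\begin{equation}
\label{eq:chain}
(1+\delta_1)\,\Up(\tstab)\;\le\;(1+\delta_1)\,p_+q\;<\;p_+\delta_1\;<\;\Up(\topt)\;\le\;p_+\pi(\topt).
\end{equation}
The second and fifth terms give part 1. The first and fourth give part 2.
\end{proof}

\begin{remark}
\label{rem:general}
Let $\phi(\cdot\mid0)$ and $\phi(\cdot\mid1)$ be densities on any measure space $(\mathcal X,\mu)$. Let the employer choose from any class of measurable hiring probabilities $f:\mathcal X\to[0,1]$ that contains $f\equiv1$, and state (A1) for a member of that class. Then $U(f,q)$ is the integral of $f$ times the bracket in \eqref{eq:U}. If the bracket is positive, every maximizer equals $1$ almost everywhere, and so has $\Delta=0$. With this reading of ``$\tstab=0$'', the proof above applies word for word.
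\end{remark}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Write $\delta=\delta_1$. Fix $0<q<\delta/(1+\delta)$ and $0<\eta<\min\{q,(1-\delta)/2\}$. For an integer $n\ge1/\eta$, let $\phi(x\mid0)=1$ and
\[
\phi(x\mid1)=\eta+(\delta+\eta)\,nx^{n-1}+(1-\delta-2\eta)\big(1+\tfrac1n\big)\big(1-(1-x)^n\big).
\]
This is a strictly increasing polynomial density with $\phi(0\mid1)=\eta$. Its first and third terms sum to at most $1-\delta$, so
\begin{equation}
\label{eq:tpr}
(\delta+\eta)(1-\theta^n)\;\le\;\TPR(\theta)\;\le\;\delta+\eta+(1-\delta)(1-\theta).
\end{equation}
By the lower bound, (A1) holds at $\tilde\theta=1-\eta/2$ once $n$ is large. Fix such an $n$.

We have $q/(1-q)<\delta$, $\Delta(0)=0$ and $\Delta'(0)=1-\eta>0$. Hence a small enough $s>0$ satisfies
\[
p_-\triangleq\frac{q}{1-q}\,\phi(s\mid1)<\delta\eta,\qquad 0<\Delta(s)<\delta-\eta.
\]
Set $p_+=w=1$ and $M_G=\delta-\eta/2$, and choose $\delta_2\in(p_-/\delta,\eta)$. Let $G$ be a continuously differentiable CDF with $G(0)=0$, $G=q$ on $[\Delta(s),\delta-\eta]$, and $G(M_G)=1$. This market is regular and satisfies the hypotheses of Theorem~\ref{thm:main}.

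Now $\pi(s)=q$, and the integrand in \eqref{eq:U} is $q[\phi(x\mid1)-\phi(s\mid1)]$, which changes from negative to positive at $s$. So $s$ is stable, and $\Up(s)\ge U(0,q)\ge q-\eta$.

Consider any $\theta$. If $\Delta(\theta)\le\delta-\eta$, then $\Up(\theta)\le\pi(\theta)\le q<\delta$. Otherwise \eqref{eq:tpr} gives $\delta-\eta<\Delta(\theta)\le\delta+\eta-\delta(1-\theta)$. Then $1-\theta<2\eta/\delta$, and $\Up(\theta)\le\TPR(\theta)\le\delta+\eta+2\eta/\delta$. Thus
\[
\frac{\Up(s)}{\Up(\topt)}\ge\frac{q-\eta}{\delta+\eta+2\eta/\delta}.
\]
The right side tends to $1/(1+\delta)$ as $\eta\to0$ and $q\to\delta/(1+\delta)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:low}}

\begin{proof}
We begin with part 1. A policy that is both optimal and stable violates the strict inequality. If there is no such policy, then
\[
U(\topt,\pi(\topt))\;>\;U(\tstab,\pi(\tstab))\;\ge\;U(\topt,\pi(\tstab)).
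\]
(This is the standard comparison of optimal and stable points, as in \citealp{perdomo2020}.) By \eqref{eq:U}, $U(\topt,q)$ is nondecreasing in $q$, so $\pi(\topt)>\pi(\tstab)$.

For part 2, suppose that $s$ is both optimal and stable, and let $q=\pi(s)$. The hypothesis on $\pi(\tilde\theta)$ and (A1) give $\Up(s)\ge\Up(\tilde\theta)>0$. Hence $q>0$ and $\TPR(s)>0$. Also $0<s<1$, since $\pi(0)=\pi(1)=0$. Stability now gives $\partial_\theta U(s,q)=0$, that is,
\begin{equation}
\label{eq:foc}
p_+q\,\phi(s\mid1)=p_-(1-q)\,\phi(s\mid0).
\end{equation}
The left side is positive by (A2), so $q<1$ and $G'(w\Delta(s))>0$. Optimality and $\partial_\theta U(s,q)=0$ give
\[
0=\Up'(s)=\big[p_+\TPR(s)+p_-\FPR(s)\big]\;wG'(w\Delta(s))\;\big[\phi(s\mid0)-\phi(s\mid1)\big].
\]
Therefore $\phi(s\mid0)=\phi(s\mid1)$, and \eqref{eq:foc} becomes $p_+q=p_-(1-q)$. The likelihood ratio is increasing and equals $1$ at $s$, so $s$ maximizes $\Delta$. Thus $q\ge\pi(\tilde\theta)$, which implies $p_+q>p_-(1-q)$, a contradiction.
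\end{proof}

\end{document}
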